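# Complexity Analysis of Pseudomonotone Variational Inequalities with Non-Lipschitz Continuous Operators on Arbitrary Bounded Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many operator evaluations are needed to solve a variational inequality on a given bounded closed convex subset $C$ of a real Hilbert space, when the operator has a concave modulus of continuity $\omega$. The answer is expressed through the length $N=N(C,\delta)$ of a cutting game that does not involve the operator. If the dual problem is solvable, a self-adaptive method of Tseng type with a suitable initial stepsize reaches residual $12\omega(\delta)$ within $2N$ evaluations. Conversely, if $\omega(t)/\sqrt t$ is nonincreasing, no deterministic method with $N-2$ evaluations can guarantee a residual below $\omega(\delta)/2$, even for pseudomonotone operators. For all other moduli the lower bound is $\omega(\delta/\log 2N)/60$. We compute $N$ up to absolute constants for ellipsoids, boxes, simplices and $\ell_p$ balls with $1\le p\le2$. On simplices and on the Hilbert cube, this lowers the dimension-free bound for $\nu$-Hölder operators from $O(\epsilon^{-2/\nu})$ to $O(\epsilon^{-1/\nu})$ evaluations.

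## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:H\to H$. The variational inequality $VI(C,F)$ asks for $x^*\in C$ with
$$\langle F(x^*),y-x^*\rangle\ge0,\quad\forall y\in C.$$
Its dual asks for $x^*\in C$ with
$$\langle F(y),y-x^*\rangle\ge0,\quad\forall y\in C.$$
We write $S$ and $S_D$ for the two solution sets.

A standard solver is Tseng's variant [3] of Korpelevich's extragradient method [2]:
$$w_n=P_C(z_n-\lambda_nF(z_n)),\qquad z_{n+1}=w_n+\lambda_n(F(z_n)-F(w_n)).\tag{1.1}$$
Liu and Yang [4] equipped it with the self-adaptive stepsize
$$\lambda_{n+1}=\min\Big\{\frac{\mu\|z_n-w_n\|}{\|F(z_n)-F(w_n)\|},\ \lambda_n+\xi_n\Big\},\tag{1.2}$$
where $\mu\in(0,1)$, $\xi_n\ge0$ and $\sum\xi_n<\infty$. Throughout, a quotient with zero denominator is read as $+\infty$.

Wang, Liu and Yang [1] showed that this method needs neither a Lipschitz constant nor a linesearch. For uniformly continuous quasimonotone operators with $S_D\neq\emptyset$, they proved convergence under some further conditions. They also observed, on a truncated Hilbert cube, that the method uses fewer evaluations of $F$ than linesearch methods do. This raises the question of how few evaluations are possible for such operators on a given feasible set.

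Some upper bounds are known. Dang and Lan [5] obtained the rate $O(T^{-\nu/2})$ after $T$ extragradient iterations for $\nu$-Hölder generalized monotone operators. Anagnostides et al. [6] combined extragradient steps with the ellipsoid method to solve finite dimensional Lipschitz problems with a dual solution in polynomial time. For monotone Lipschitz operators, a residual of order nearly $1/T$ is attainable [7], and Loginov et al. [8] obtained faster rates for the gap by exploiting the geometry of the feasible set. These results do not determine the complexity of nonmonotone problems on a prescribed set.

Our aim is to separate the role of the operator from that of the set. We introduce the cutting number $N=N(C,\delta)$ of a bounded set $C$ and prove the following for every concave modulus $\omega$.

1. If $S_D\ne\emptyset$, then $2N$ evaluations suffice for residual $12\omega(\delta)$. If $\omega$ is unknown and the initial stepsize is not too small, only logarithmically many more are needed (Theorem 4.1).
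2. With $N-2$ evaluations, every deterministic method leaves residual at least $\omega(\delta/\log2N)/60$ on some pseudomonotone problem. If $\omega(t)/\sqrt t$ is nonincreasing, the bound improves to $\omega(\delta)/2$ (Theorem 4.2).
3. For ellipsoids, boxes and other sign-symmetric quadratically convex sets,
$$N(C,\delta)\asymp1+\sup_{x\in C}\sum_j\log(1+x_j^2/\delta^2).$$
On these sets the lower bounds also hold for randomized methods, up to constants (Theorems 5.1 and 5.2).

It follows that (1.1)–(1.2) has the optimal rate on the ball of $\ell_2$ when $\omega(t)/\sqrt t$ is nonincreasing, and is within a logarithmic factor of it otherwise. On simplices and on the Hilbert cube, our method needs only the square root of the number of evaluations in the usual bound. We count evaluations of $F$ only, and other computations are free.

Section 2 collects definitions and known facts. Section 3 states the algorithm, and Section 4 proves the upper and lower bounds. Section 5 computes cutting numbers, and Section 6 lists what remains open.

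## 2 Preliminaries

From now on $H\neq\{0\}$, and $C$ is also bounded. We write $s_+=\max\{s,0\}$. The symbol $\asymp$ denotes equality up to positive absolute constant factors.

**Definition 2.1.** A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0<\omega(t)$ for $t>0$. It is *rough* if $\omega(t)/\sqrt t$ is nonincreasing. An operator $F:H\to H$ is

(i) *$\omega$-continuous* if $\|F(x)-F(y)\|\le\omega(\|x-y\|)$ for all $x,y$;

(ii) *pseudomonotone* if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$;

(iii) *quasimonotone* if $\langle F(x),y-x\rangle>0$ implies $\langle F(y),y-x\rangle\ge0$.

By concavity, $\omega(t)/t$ is nonincreasing. Every uniformly continuous operator on $H$ has a modulus, as follows from [1, Lemma 2.1]. The modulus $Lt^\nu$ is rough exactly when $\nu\le1/2$.

For $w\in C$, the normal cone and the *residual* are
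$$\mathrm{Nor}_C(w)=\{u:\langle u,y-w\rangle\le0\ \ \forall y\in C\},\qquad r_F(w)=\operatorname{dist}\big(0,F(w)+\mathrm{Nor}_C(w)\big).$$
The residual vanishes exactly on $S$, and $\langle F(w),w-y\rangle\le r_F(w)\|w-y\|$ for all $y\in C$.

A *method with $T$ evaluations* knows $C$ and $\omega$. It evaluates $F$ at no more than $T$ adaptively chosen points of $H$ and returns a point of $C$.

**Definition 2.2.** Fix $\delta>0$ and put $K_0=C$. In round $t$ of the *cutting game*, a player chooses $x_t\in H$, an opponent replies with a unit vector $a_t$, and
$$K_t=\{y\in K_{t-1}:\langle a_t,x_t-y\rangle\ge\delta\}.\tag{2.1}$$
A *strategy* gives $x_t$ as a function of $a_1,\dots,a_{t-1}$. It *wins in $T$ rounds* if $K_T=\emptyset$ for all replies. The *cutting number* $N(C,\delta)$ is the least $T$ for which such a strategy exists.

The cutting number is monotone in $C$ and invariant under rigid motions. The strategy $x_1\in C$, $x_{t+1}=x_t-\delta a_t$ gives $\|x_{t+1}-y\|^2\le\|x_t-y\|^2-\delta^2$ for $y\in K_t$. Hence
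$$N(C,\delta)\le1+(\operatorname{diam}C/\delta)^2.\tag{2.2}$$

**Lemma 2.1** ([10]). *Let $K$ be nonempty, closed and convex, and let $d=\operatorname{dist}(\cdot,K)$.*

*(i) $\langle x-P_Kx,y-P_Kx\rangle\le0$ for all $x\in H$ and $y\in K$.*

*(ii) The function equal to $d^2/2$ where $d\le1$, and to $d-1/2$ elsewhere, is convex. Its gradient $(x-P_Kx)/\max\{1,d(x)\}$ is $1$-Lipschitz.*

The function in (ii) is the Moreau envelope of $d$.

**Lemma 2.2** ([11, 12]). *Log-concavity of probability laws on Euclidean spaces is preserved by products, linear images, weak limits, and reweighting by a log-concave function. A log-concave real random variable is at least its mean with probability at least $1/e$.*

**Lemma 2.3** ([13]). *The relative entropy $D(\mathbb Q\|\mathbb P)$ is additive over countable products. For measurable $0<W\le1$,*
$$\log\mathbb E_{\mathbb P}W\ge\mathbb E_{\mathbb Q}\log W-D(\mathbb Q\|\mathbb P).$$

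## 3 Proposed Method

The upper bounds use only two assumptions.

**(A1)** $S_D\ne\emptyset$.

**(A2)** $F$ is $\omega$-continuous for some modulus $\omega$.

They hold for every problem considered in [1].

**Algorithm 3.1**

*Step 0.* Choose $\delta>0$, $\lambda_1>0$, and a strategy that wins in $N(C,\delta)$ rounds. Let $z_1$ be its first point.

*Step 1.* Compute
$$w_n=P_C(z_n-\lambda_nF(z_n)),\qquad v_n=\frac{z_n-w_n}{\lambda_n}+F(w_n)-F(z_n).$$

*Step 2.* Update
$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\max\{\|z_n-w_n\|,2\delta\}}{4\|F(z_n)-F(w_n)\|}\Big\}.$$

*Step 3.* Apply the first case that holds.

- If $\lambda_{n+1}<\lambda_n/2$, put $z_{n+1}=z_n$. We call this a *null step*.
- If $\|z_n-w_n\|<2\delta$, stop and return $w_n$.
- Otherwise, give the reply $v_n/\|v_n\|$ to the strategy, and let $z_{n+1}$ be its next point.

*Step 4.* Increase $n$ by one and go to Step 1.

**Remark 3.1.** Each iteration uses two evaluations and one projection, and the algorithm does not use $\omega$. Tseng's update (1.1) is $z_{n+1}=z_n-\lambda_nv_n$. The use of $v_n$ as a separating direction goes back at least to Solodov and Tseng [14], and extragradient cuts also drive the method of [6]. An explicit strategy is constructed in Lemma 5.1.

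## 4 Convergence Analysis

Write $\alpha_n=\|z_n-w_n\|$ and $\gamma_n=\|F(z_n)-F(w_n)\|$. Lemma 2.1 (i) gives $v_n\in F(w_n)+\mathrm{Nor}_C(w_n)$. Therefore, for $x^*\in S_D$,
$$r_F(w_n)\le\|v_n\|,\qquad\langle v_n,z_n-x^*\rangle\ge\langle v_n,z_n-w_n\rangle.\tag{4.1}$$

**Theorem 4.1.** *Assume (A1) and (A2). Algorithm 3.1 stops after at most*
$$N(C,\delta)+\Big(\log_2\frac{4\lambda_1\omega(\delta)}{\delta}\Big)_+$$
*iterations, and its output satisfies $r_F(w)\le\max\{12\omega(\delta),3\delta/\lambda_1\}$. In particular, with $\lambda_1=\delta/(4\omega(\delta))$, it reaches residual $12\omega(\delta)$ within $2N(C,\delta)$ evaluations.*

*Proof.* Put $s_n=\max\{\alpha_n,2\delta\}$. Since $\gamma_n\le\omega(s_n)$ and $t/\omega(t)$ is nondecreasing, induction gives
$$\lambda_n\ge\min\{\lambda_1,\delta/(4\omega(\delta))\}.\tag{4.2}$$
The stepsizes never increase, and a null step more than halves them. So the number of null steps is at most the logarithmic term.

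At any other step, $\lambda_n\gamma_n\le2\lambda_{n+1}\gamma_n\le s_n/2$. If $\alpha_n\ge2\delta$, this says that $\|\lambda_nv_n-(z_n-w_n)\|\le\alpha_n/2$. Thus $v_n\ne0$, and squaring yields
$$2\lambda_n\langle v_n,z_n-w_n\rangle\ge\lambda_n^2\|v_n\|^2+\tfrac34\alpha_n^2\ge\sqrt3\,\lambda_n\|v_n\|\alpha_n.$$
By (4.1), $\langle v_n/\|v_n\|,z_n-x^*\rangle\ge\delta$ for $x^*\in S_D$.

Hence $x^*$ belongs to all the sets (2.1). The strategy can therefore receive at most $N(C,\delta)-1$ replies before the algorithm stops. At the last step, $\lambda_n\|v_n\|\le\alpha_n+\lambda_n\gamma_n\le3\delta$. Now apply (4.1) and (4.2). ∎

For the converse, we turn an arbitrary sequence of cuts into a pseudomonotone operator. Fix $\delta>0$. A *chain* is a sequence of nonempty closed convex sets
$$C=K_0\supseteq K_1\supseteq\dots\supseteq K_M,\qquad M\ge1.$$
Write $P_j=P_{K_j}$ and $d_j=\operatorname{dist}(\cdot,K_j)$. We assign to each chain an operator $U:H\to H$ with the following properties.

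**(P1)** $U$ is pseudomonotone, $\|U\|\le1$, and $U=0$ on $K_M$.

**(P2)** $r_U(w)=\|U(w)\|$ for every $w\in C$.

**(P3)** If $d_j(x)\ge\delta$, then $U(x)$ does not depend on $K_{j+1},\dots,K_M$.

The first construction uses normals to nested convex sets enlarged by a ball. Such normals and enlargements are familiar in quasiconvex analysis [15, 16].

**Lemma 4.1.** *There is an assignment satisfying (P1)–(P3) such that*
$$\|U(x)-U(y)\|\le2\sqrt{\|x-y\|/\delta},\qquad\|U(x)\|=\min\{1,2d_M(x)/\delta\}.$$

*Proof.* For $0\le\theta\le1$, put $K_{j+\theta}=(1-\theta)K_j+\theta K_{j+1}$. For $t<0$, put $K_t=\{y:d_0(y)\le-t\}$. These sets are convex and weakly compact. They decrease with $t$ and vary continuously in the Hausdorff distance.

With $\rho=\delta/2$, define
$$t(x)=\max\{t\le M:d_t(x)\le\rho\},\qquad U(x)=\frac{x-P_{t(x)}x}{\rho}.$$
If $t(x)<M$, then $\|U(x)\|=1$ by continuity. This proves the formula for $\|U(x)\|$. If $d_j(x)\ge\delta$, then $t(x)<j$, which gives (P3).

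Any two points can be labelled $x,y$ so that $t(x)\le t(y)$ and $\|U(x)\|\ge\|U(y)\|$. Indeed, $t(x)<t(y)$ forces $\|U(x)\|=1$. Then $y-\rho U(y)\in K_{t(x)}$, so Lemma 2.1 (i) gives
$$\langle U(x),x-y\rangle\ge\rho\langle U(x),U(x)-U(y)\rangle\ge\frac\rho2\|U(x)-U(y)\|^2.\tag{4.3}$$
The Hölder estimate follows.

Now let $x,y$ be arbitrary with $\langle U(x),y-x\rangle\ge0$. If (4.3) holds as written, then $U(x)=U(y)$. Otherwise it holds with $x$ and $y$ exchanged. In both cases $\langle U(y),y-x\rangle\ge0$, which proves (P1).

Finally, let $w\in C$. Then $t(w)\ge0$, so $P_{t(w)}w\in C$. Thus $\langle u,U(w)\rangle\ge0$ for every $u\in\mathrm{Nor}_C(w)$, and (P2) follows. ∎

The second construction gives a Lipschitz operator, at the cost of a logarithm. It adds exponential penalties one at a time until their sum reaches one.

**Lemma 4.2.** *Let $\beta=\log(2M+2)$. There is an assignment satisfying (P1)–(P3) such that $U$ is $(9\beta/\delta)$-Lipschitz and $\|U(x)\|\ge1/6$ whenever $d_M(x)\ge\delta$.*

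*Proof.* By scaling, assume $\delta=3$. Let $f_j$ be the function of Lemma 2.1 (ii) for $K_j$, and let $g_j=\nabla f_j$. Put
$$\phi_j=e^{\beta(f_j-2)},\qquad\Phi_t=\sum_{j=0}^M\min\{1,(t-j)_+\}\,\phi_j,\quad0\le t\le M+1.$$
Each $\Phi_t$ is convex, and $\Phi_t(x)$ is continuous and strictly increasing in $t$. Define
$$t(x)=\max\{t\le M+1:\Phi_t(x)\le1\},\qquad U(x)=\beta^{-1}\nabla\Phi_t(x)\big|_{t=t(x)}.$$
Equivalently,
$$U=\sum_{j=0}^Mp_jg_j,\qquad p_j=\min\{1,\Phi_{j+1}\}-\min\{1,\Phi_j\}.\tag{4.4}$$
Here $0\le p_j\le\phi_j$ and $\sum p_j\le1$.

*Properties (P1)–(P3).* If $t(x)<t(y)$, then $\Phi_{t(x)}(y)<1=\Phi_{t(x)}(x)$. Convexity then gives $\langle U(x),y-x\rangle<0$.

Suppose now that $\langle U(x),y-x\rangle\ge0$, so that $t(y)\le t(x)$. If $t(y)<t(x)$, the preceding observation gives $\langle U(y),y-x\rangle>0$. If $t(y)=t(x)$, monotonicity of $\nabla\Phi_{t(x)}$ gives $\langle U(y),y-x\rangle\ge0$. The rest of (P1) is clear from (4.4).

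For $w\in C$ and $u\in\mathrm{Nor}_C(w)$, we have $\langle u,g_j(w)\rangle\ge0$ for all $j$, which proves (P2). If $d_j(x)\ge3$, then $\phi_j(x)>1$. Hence $p_i(x)=0$ for $i>j$, which proves (P3).

*The Lipschitz bound.* Restrict all functions to a segment parametrized by arc length. They are Lipschitz there, hence differentiable almost everywhere. At such a point, let $k\le M+1$ be the largest integer with $\Phi_k<1$.

For $j>k$, the function $\min\{1,\Phi_j\}$ is at its maximum, so its derivative is zero. Consequently $p_j'=\phi_j'$ for $j<k$, $p_k'=-\Phi_k'$ if $k\le M$, and $p_j'=0$ for $j>k$. Since $|\phi_j'|\le\beta\phi_j$,
$$\|U'\|\le\sum_j|p_j'|+\sum_jp_j\le2\beta\Phi_k+1\le3\beta.$$

*The norm bound.* Let $d_M(x)\ge3$ and define $k$ as above. Then $k\le M$ and $\sum_{j\le k}p_j=1$. For $i\le j$, Lemma 2.1 (i) gives
$$\langle x-P_ix,x-P_jx\rangle\ge d_i(x)^2.\tag{4.5}$$
In particular, all the products $\langle g_i,g_j\rangle$ are nonnegative.

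The indices with $f_j\le1$ have total weight $\sum p_j\le(M+1)e^{-\beta}=1/2$. Every other index has $d_j>3/2$ and $\|g_j\|=1$. If $f_k>1$ and $p_k\ge1/4$, then $\|U(x)\|\ge1/4$.

Otherwise, the set $I=\{j<k:f_j>1\}$ has weight at least $1/4$. For $j\in I$ we have $\phi_j<1$, so $3/2<d_j<5/2$. By (4.5), $\langle g_i,g_j\rangle\ge3/5$ for $i,j\in I$. Thus $\|U(x)\|^2\ge3/80>1/36$. ∎

We can now prove the main lower bound, using a resisting oracle in the manner of Nemirovski and Yudin [9].

**Theorem 4.2.** *Let $\omega$ be a modulus and let $N=N(C,\delta)\ge2$. Put*
$$\epsilon_\delta=\begin{cases}\tfrac12\,\omega(\delta),&\text{if }\omega\text{ is rough},\\[2pt]\tfrac1{60}\,\omega(\delta/\log2N),&\text{otherwise}.\end{cases}$$
*For every deterministic method with $N-2$ evaluations, there is an $\omega$-continuous pseudomonotone $F:H\to H$ with $S_D\ne\emptyset$ on which the output $w$ satisfies $r_F(w)\ge\epsilon_\delta$.*

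*Proof.* We first assign an operator $F$ to every chain with $M<N$.

If $\omega$ is rough, take $F=\frac12\omega(\delta)U$ with $U$ from Lemma 4.1. For $t=\|x-y\|$,
$$\|F(x)-F(y)\|\le\omega(\delta)\min\{1,\sqrt{t/\delta}\}\le\omega(t).$$
Otherwise, put $s=\delta/(5\beta)$ and take $F=\frac12\omega(s)U$ with $U$ from Lemma 4.2. Then
$$\|F(x)-F(y)\|\le\omega(s)\min\{1,t/s\}\le\omega(t).$$
In this case $\omega(s)/12\ge\epsilon_\delta$, by concavity and because $\beta\le\log2N$.

In both cases, (P1) gives $K_M\subseteq S_D$. Property (P2) and the norm bounds give
$$r_F(w)\ge\epsilon_\delta\quad\text{whenever }w\in C\text{ and }d_M(w)\ge\delta.\tag{4.6}$$

Now take $M=N-1$. By adding unused queries, we may assume that the method queries $x_1,\dots,x_{M-1}$ and returns $x_M$. We convert it into a strategy.

Play the method's point $x_t$, receive $a_t$, and form $K_t$ by (2.1). If $K_t=\emptyset$, the game is won. If not, then $d_t(x_t)\ge\delta$. By (P3), all chains of length $M$ beginning with $K_0,\dots,K_t$ give the same value $F(x_t)$. If $t<M$, pass this value to the method to obtain $x_{t+1}$.

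Since $M<N$, this strategy cannot win in $M$ rounds. So some replies leave $K_M\ne\emptyset$. The operator assigned to the resulting chain agrees with every answer given. On this operator the method returns $x_M$, and $d_M(x_M)\ge\delta$. Apply (4.6). ∎

**Remark 4.1.** Theorems 4.1 and 4.2 together apply to every class of $\omega$-continuous problems with $S_D\neq\emptyset$ that contains the pseudomonotone ones. In particular, they apply to quasimonotone problems. For rough $\omega$, the function $\|F(\cdot)\|$ is weakly lower semicontinuous by Lemma 4.1, so the hard problems satisfy all four standing assumptions of [1].

For comparison, we also derive a rate for the unmodified method of [1].

**Theorem 4.3.** *Assume (A1) and (A2), and let $z_n,w_n$ be generated by (1.1)–(1.2). With $v_n$ as in Step 1,*
$$\min_{n\le T}r_F(w_n)\le\min_{n\le T}\|v_n\|\le B\,\omega(T^{-1/2}),\qquad T\ge1,$$
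*where $B$ depends only on $C$, $\omega$, $z_1$, $\lambda_1$, $\mu$ and $\sum\xi_n$.*

*Proof.* Fix $x^*\in S_D$. Put $D_n=\|z_n-x^*\|^2$, $\bar\lambda=\lambda_1+\sum\xi_n$ and $\theta_n=(\lambda_n^2-\lambda_{n+1}^2)_+$. By (4.1) and $\lambda_{n+1}\gamma_n\le\mu\alpha_n$,
$$D_{n+1}\le D_n-\alpha_n^2+\lambda_n^2\gamma_n^2\le D_n-(1-\mu^2)\alpha_n^2+\theta_n\gamma_n^2.$$
As in [1, Lemma 4.2], the errors are summable. Indeed,
$$\sum\theta_n\le2\bar\lambda\sum(\lambda_n-\lambda_{n+1})_+\le2\bar\lambda^2.$$

Also $\gamma_n\le\omega(1)(1+\operatorname{diam}C+\sqrt{D_n})$. Hence $1+D_{n+1}\le(1+c\theta_n)(1+D_n)$ for some $c=c(C,\omega)$, and $D_n$ is bounded. Summation now gives $\sum\alpha_n^2\le B_0^2$, where $B_0\ge1$ depends only on the listed data.

Put $\eta=B_0/\sqrt T$. The first index $n$ with $\alpha_n\le\eta$ satisfies $n\le T$. At all earlier indices, the quotient in (1.2) is at least $\mu\eta/\omega(\eta)$. Thus $\lambda_n\ge\min\{\lambda_1,\mu\eta/\omega(\eta)\}$, and
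$$\|v_n\|\le\eta/\lambda_1+(1+1/\mu)\,\omega(\eta).$$
Finally, $\omega(\eta)\le B_0\omega(T^{-1/2})$ and $T^{-1/2}\le\omega(T^{-1/2})/\omega(1)$. ∎

## 5 Cutting Numbers and Examples

In this section, $H=\mathbb R^m$ or $H=\ell_2$. We call $C$ *sign-symmetric* if it is invariant under all changes of signs of coordinates. Such a set contains $y$ whenever $|y_j|\le|x_j|$ for all $j$ and some $x\in C$. Following Donoho, Liu and MacGibbon [17], we call it *quadratically convex* if $\{(x_j^2)_j:x\in C\}$ is convex. Centered boxes and ellipsoids aligned with the axes have both properties.

Put $h(s)=\min\{s^2,|s|\}$, and let $\mathcal D$ be the convex hull of $\{(h(x_j/\delta))_j:x\in C\}$. Define
$$\Lambda=\sup_{x\in C}\sum_j\log(1+x_j^2/\delta^2),\qquad\Lambda^*=\sup_{u\in\mathcal D}\sum_j\log(1+u_j).$$
Both are finite because $C$ is bounded.

The strategy in the next lemma plays the mean of a log-concave law. It combines the centroid argument of Gilad-Bachrach et al. [18] with a relative entropy comparison in the manner of Kakade and Ng [19].

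**Lemma 5.1.** *For every nonempty bounded closed convex $C$, we have $N(C,\delta)\le520(1+\Lambda^*)$.*

*Proof.* We first choose a scale for each coordinate. Let $G(u)=\sum_j\log(1+u_j)$. For $u,v\in\mathcal D$ and $0<\theta\le1$, Taylor's formula gives
$$G(u+\theta(v-u))\ge G(u)+\theta\sum_j\frac{v_j-u_j}{1+u_j}-\frac{\theta^2}2\|v-u\|^2.$$
Choose $\theta$ with $\theta(\operatorname{diam}\mathcal D)^2\le1$, and then $u$ with $G(u)\ge\Lambda^*-\theta/2$. It follows that $\sum_j(v_j-u_j)/(1+u_j)\le1$ for all $v\in\mathcal D$. Since $u_j/(1+u_j)\le\log(1+u_j)$,
$$\sum_j\frac{h(y_j/\delta)}{1+u_j}\le1+\Lambda^*,\qquad\forall y\in C.\tag{5.1}$$

*The strategy.* Let $\zeta_j$ be independent with density $e^{-V}/\pi$, where $V=\log\cosh$. They are symmetric and log-concave, with variance $\pi^2/4$. Put $b=\delta/8$, and let $\mathbb P$ be the law of the sequence $Y=(b(1+u_j)\zeta_j)_j$. The series $\langle a,Y\rangle=\sum a_jY_j$ converges almost surely for each $a\in H$, and it defines a bounded linear map from $H$ to $L^2(\mathbb P)$.

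Starting from $W_0=1$, define $x_t\in H$ and $W_t$ by
$$\langle a,x_t\rangle=\frac{\mathbb E_{\mathbb P}[\langle a,Y\rangle W_{t-1}]}{\mathbb E_{\mathbb P}W_{t-1}}\quad\forall a\in H,\qquad W_t=W_{t-1}\exp\Big(-\Big(1+\frac{\langle a_t,Y-x_t\rangle}{\delta}\Big)_+\Big).$$
The point $x_t$ exists by the Riesz theorem.

By Lemma 2.2, the vector $(\langle a_s,Y\rangle)_{s\le t}$ is log-concave, and it remains so after reweighting by $W_{t-1}$. Under the reweighted law, $\langle a_t,Y-x_t\rangle\ge0$ therefore has probability at least $1/e$. On this event, $W_t/W_{t-1}\le1/e$. Hence
$$\mathbb E_{\mathbb P}W_T\le(1-e^{-1}+e^{-2})^T\le e^{-T/4}.\tag{5.2}$$

*The comparison.* Suppose $y\in K_T$, and let $\mathbb Q$ be the law of $(y_j+b\zeta_j)_j$. By (2.1),
$$1+\langle a_t,Y-x_t\rangle/\delta\le\langle a_t,Y-y\rangle/\delta.$$
Under $\mathbb Q$, the right side has mean zero and standard deviation $\pi/16$. Its positive part has mean at most $\pi/32<1/8$. Thus $\mathbb E_{\mathbb Q}\log W_T\ge-T/8$. Lemma 2.3 and (5.2) give $T\le8D(\mathbb Q\|\mathbb P)$.

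The function $V$ is even, increases on $[0,\infty)$, and satisfies $|V'|\le1$ and $V''\le1$. By the symmetry of $\zeta_j$, it follows that $\mathbb EV(s+\tau\zeta_j)\le\mathbb EV(\zeta_j)+h(s)$ for $0<\tau\le1$. Therefore
$$D(\mathbb Q\|\mathbb P)\le\sum_j\Big[\log(1+u_j)+h\Big(\frac{8y_j}{\delta(1+u_j)}\Big)\Big]\le\Lambda^*+64(1+\Lambda^*).$$
The last step uses $h(8s)\le64h(s)$, $h(\tau s)\le\tau h(s)$ and (5.1). So $K_T\neq\emptyset$ implies $T\le520\Lambda^*+512$. ∎

For the lower bound we use a *tree of depth $M$*. This is a family of nonempty closed convex sets $B_\sigma\subseteq C$, indexed by the sign strings $\sigma$ of length at most $M$. For each $\sigma$ of length less than $M$, we require a unit vector $g$ and a number $c$ such that
$$B_{\sigma\pm}\subseteq\{y\in B_\sigma:\pm(\langle g,y\rangle-c)\ge\delta\}.$$

**Lemma 5.2.** *If $C$ contains a tree of depth $M$, then $N(C,\delta)>M$. If $C$ is sign-symmetric, it contains a tree of depth $M\ge(\Lambda-1)/3$.*

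*Proof.* The opponent descends the tree. If $\langle g,x_t\rangle\ge c$, it replies $g$ and moves to $B_{\sigma-}$. Otherwise it replies $-g$ and moves to $B_{\sigma+}$. The current set stays inside $K_t$, so $K_M\ne\emptyset$.

For the second claim, take a finitely supported $x\in C$. Make each coordinate with $|x_j|\ge\delta$ a block by itself. Group the other coordinates greedily into blocks of squared norm in $[\delta^2,2\delta^2)$, leaving a remainder of squared norm below $\delta^2$.

Write the restriction of $x$ to block $i$ as $R_ig_i$, where $\|g_i\|=1$ and $R_i\ge\delta$. The $g_i$ are orthonormal, and $C$ contains the box $\{\sum s_ig_i:|s_i|\le R_i\}$.

Removing a central open interval of length $2\delta$ from an interval of half-length $R$ leaves two intervals of half-length $(R-\delta)/2$. In direction $g_i$, this can be done $k_i=\lfloor\log_2(1+R_i/\delta)\rfloor\ge1$ times in succession. We obtain a tree of depth $\sum k_i$.

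Consider the sum $\sum_j\log(1+x_j^2/\delta^2)$. A single-coordinate block contributes at most $2(k_i+1)\log2\le3k_i$. A grouped block contributes less than $2$, and the remainder less than $1$. So the sum is at most $3M+1$, where $M$ is the largest depth of a tree in $C$. Take the supremum over $x$. ∎

**Theorem 5.1.** *Let $C$ be sign-symmetric, and put $R=\sup_{x\in C}\|x\|$. For an absolute constant $c$,*
$$\tfrac13(1+\Lambda)\le N(C,\delta)\le c\,\big(1+\Lambda\log(2+R/\delta)\big).$$
*If $C$ is also quadratically convex, then $N(C,\delta)\le520(1+\Lambda)$.*

*Proof.* The lower bound is Lemma 5.2. If $C$ is quadratically convex, then $h(s)\le s^2$ gives $\Lambda^*\le\Lambda$, and Lemma 5.1 applies.

In general, write $u\in\mathcal D$ as $u_j=\mathbb Eh(s_j)$, where $s$ is a random nonnegative point of $C/\delta$ taking finitely many values. Put $q_j=\mathbb E[s_j\mathbf 1_{\{s_j\ge1\}}]$, so that $q\in C/\delta$. Since $\min\{t^2,1\}\le2\log(1+t^2)$,
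$$\sum_j\log(1+u_j)\le2\Lambda+\sum_j\log(1+q_j)\le3\Lambda+\sum_{q_j<1}q_j.$$

For $q_j<1$ and an integer $l\ge0$, let $p_{jl}$ be the probability that $2^l\le s_j<2^{l+1}$. Then $2^lp_{jl}<1$. The average of $2^l$ independent copies of $s$ lies in $C/\delta$. Its $j$th coordinate is at least $1$ with probability at least $1-(1-p_{jl})^{2^l}\ge2^lp_{jl}/2$.

A point of $C/\delta$ has at most $2\Lambda$ coordinates that are at least $1$. Hence $\sum_{q_j<1}2^lp_{jl}\le4\Lambda$. Only those $l$ with $2^l\le R/\delta$ occur, so
$$\sum_{q_j<1}q_j\le8\Lambda\big(1+\log_2(2+R/\delta)\big).$$
Apply Lemma 5.1 again. ∎

The trees also give a lower bound for randomized methods. The proof is a string-guessing argument of the kind used in [20].

**Theorem 5.2.** *Let $C$ be sign-symmetric. For every randomized method with $T\le\Lambda/12-2$ evaluations, there is an $\omega$-continuous pseudomonotone $F$ with $S_D\ne\emptyset$ on which the output satisfies $r_F(w)\ge\epsilon_\delta$ with probability at least $1/2$.*

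*Proof.* By Lemma 5.2, there is a tree of depth $M$ with $4(T+1)\le M<N(C,\delta)$. Choose a uniformly random string $\sigma$ of length $M$. Put $K_j=B_{\sigma_1\dots\sigma_j}$ for $j\ge1$, and assign $F$ as in the proof of Theorem 4.2.

Treat the queries and the output in order. For each such point $x$, reveal further signs until the latest set $K_j$ satisfies $d_j(x)\ge\delta$. By (P3), the revealed signs then determine $F(x)$. Stop the process if the signs run out.

Every point is at distance at least $\delta$ from one of the two children of a node. So each new sign finishes the treatment of $x$ with conditional probability at least $1/2$. The expected number of revealed signs is therefore at most $2(T+1)\le M/2$.

By Markov's inequality, fewer than $M$ signs are revealed with probability at least $1/2$. In that event, (4.6) applies to the output. Averaging over $\sigma$ gives a fixed operator with the required property. ∎

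In the following examples, $0<\delta\le1/2$.

**Example 5.1 (balls).** Let $C$ be the unit $\ell_p$ ball in $\mathbb R^m$, where $1\le p\le2$. Since $h(s)\le|s|^p$, concavity gives $\Lambda^*\le m\log(1+\delta^{-p}/m)$. Now take $k=\min\{m,\lfloor\delta^{-p}\rfloor\}$. The point with $k$ coordinates equal to $k^{-1/p}$ gives $\Lambda\ge k\log(1+\delta^{-p}/k)$, which has the same order. In $\ell_2$, the same argument gives the order $\delta^{-p}$.

**Example 5.2 (simplices).** The unit simplex in $\mathbb R^m$, $m\ge2$, lies in the unit $\ell_1$ ball. Let $k=\min\{\lfloor m/2\rfloor,\lfloor1/\delta\rfloor\}$. The simplex contains a $k$-dimensional cube of half-side $1/(\sqrt2k)$, with edges along the vectors $e_{2i-1}-e_{2i}$. For a centered copy of this cube, $\Lambda\ge\frac k2\log(1+1/(k\delta))$. So the cutting numbers of the simplex and the $\ell_1$ ball have the same order.

**Example 5.3 (the Hilbert cube).** The set $C=\{x:|x_j|\le1/j\}$ underlies the experiments in [1]. Euler's product formula gives
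$$\Lambda=\log\frac{\sinh(\pi/\delta)}{\pi/\delta}\asymp\frac1\delta.$$

Table 1 combines these computations with Theorems 4.1 and 4.2.

**Table 1.** Order of the cutting number, and of the least number of evaluations with which a deterministic method guarantees $r_F\le\epsilon$. Here $\omega(t)=t^\nu$, $\nu\le1/2$ and $\epsilon\le1/6$. Constants in the last column depend only on $\nu$.

| Feasible set | $N(C,\delta)$ | Evaluations |
|---|---|---|
| Unit ball of $\ell_2$ | $\delta^{-2}$ | $\epsilon^{-2/\nu}$ |
| Unit $\ell_p$ ball in $\mathbb R^m$, $1\le p\le2$ | $m\log(1+\delta^{-p}/m)$ | $m\log(1+\epsilon^{-p/\nu}/m)$ |
| Unit simplex in $\mathbb R^m$, $m\ge2$ | $m\log(1+\delta^{-1}/m)$ | $m\log(1+\epsilon^{-1/\nu}/m)$ |
| Hilbert cube | $\delta^{-1}$ | $\epsilon^{-1/\nu}$ |

For $1/2<\nu\le1$, the last column remains an upper bound. By Theorem 4.2 and (2.2), it is then sharp up to a factor $O(\log^2(1/\epsilon))$ as $\epsilon\to0$.

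**Remark 5.1.** By the first row and Theorems 4.2 and 4.3, the rate $\omega(T^{-1/2})$ of (1.1)–(1.2) is optimal on the ball of $\ell_2$ for every rough modulus. For all other moduli, it is optimal up to a factor $O(\log T)$.

On the Hilbert cube, that method is not optimal even for $\omega(t)=t$. Take $z_1=e_1/4$ and
$$F(x)=\eta(-x_2,x_1,0,\dots),\qquad\eta=\frac1{\bar\lambda\sqrt{2T}},$$
with $T$ large enough that $\eta\le1$. No constraint becomes active, and
$$\|z_{n+1}\|^2=(1-\lambda_n^2\eta^2+\lambda_n^4\eta^4)\|z_n\|^2.$$
Thus $r_F(w_n)\ge\eta\|z_n\|\ge1/(8\bar\lambda\sqrt T)$ for all $n\le T$. In contrast, Algorithm 3.1 guarantees residual $O(1/T)$ on this set.

## 6 Conclusion

For uniformly continuous problems with a dual solution, one Tseng step with a suitable stepsize yields either a residual of order $\omega(\delta)$ or a cut of depth $\delta$. We have shown that deterministic methods can extract essentially nothing more, even under pseudomonotonicity, on any bounded closed convex set. The equivalence holds up to absolute constants for rough moduli, and up to a logarithmic change of $\delta$ for all others.

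Three questions remain open. We do not know whether this logarithm is necessary. We have bounded the power of randomized methods only through trees. Finally, the strategy of Lemma 5.1 requires means of log-concave laws, and we do not know whether an update as cheap as Tseng's can achieve the same evaluation counts.

## References

[1] M. Wang, H. Liu, J. Yang, Convergence analysis of the self-adaptive projection method for variational inequalities with non-Lipschitz continuous operators, arXiv:2506.07349 (2025).

[2] G. M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekon. Mat. Metody 12 (1976), 747–756.

[3] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000), 431–446.

[4] H. Liu, J. Yang, Weak convergence of iterative methods for solving quasimonotone variational inequalities, Comput. Optim. Appl. 77 (2020), 491–508.

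[5] C. D. Dang, G. Lan, On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, Comput. Optim. Appl. 60 (2015), 277–310.

[6] I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432 (2025).

[7] J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, arXiv:2002.08872 (2020).

[8] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh, The complexity of convex optimization with mismatched geometry, arXiv:2609.32910 (2026).

[9] A. S. Nemirovski, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[10] H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

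[11] C. Borell, Convex measures on locally convex spaces, Ark. Mat. 12 (1974), 239–252.

[12] L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures Algorithms 30 (2007), 307–358.

[13] Y. Polyanskiy, Y. Wu, Information Theory: From Coding to Learning, Cambridge University Press, 2025.

[14] M. V. Solodov, P. Tseng, Modified projection-type methods for monotone variational inequalities, SIAM J. Control Optim. 34 (1996), 1814–1830.

[15] J. Borde, J.-P. Crouzeix, Continuity properties of the normal cone to the level sets of a quasiconvex function, J. Optim. Theory Appl. 66 (1990), 415–429.

[16] A. Daniilidis, D. Salas, Steepest geometric descent for regularized quasiconvex functions, Set-Valued Var. Anal. 32 (2024).

[17] D. L. Donoho, R. C. Liu, B. MacGibbon, Minimax risk over hyperrectangles, and implications, Ann. Statist. 18 (1990), 1416–1437.

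[18] R. Gilad-Bachrach, A. Navot, N. Tishby, Bayes and Tukey meet at the center point, Proceedings of COLT, 2004.

[19] S. M. Kakade, A. Y. Ng, Online bounds for Bayesian algorithms, Advances in Neural Information Processing Systems 17, 2004.

[20] G. Braun, C. Guzmán, S. Pokutta, Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory, IEEE Trans. Inform. Theory 63 (2017), 4709–4724.
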